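# A phase transition for least-$p$-norm solutions of linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Xiang proved that a least-$p$-norm solution ($0<p<1$) of the linear complementarity problem LCP$(q,M)$ has at most rank$(M)$ nonzero entries, and is a sparse solution when $p$ is small enough. We strengthen both statements by one explicit inequality for arbitrary real data. For integer data bounded by $H$ in absolute value, with $s$ nonzero entries in a sparse solution, we find for every $k>s$ the exponent at which least-$p$-norm solutions with $k$ nonzero entries first appear. The answer is sharp up to a factor $1+o(1)$ as $sH\to\infty$, uniformly in $k$. To the same accuracy we locate a critical exponent, which is asymptotic to $0.567\ldots/(s\log(H\sqrt s))$ as $s\to\infty$. Below it, least-$p$-norm solutions have $O(s)$ nonzero entries whatever the rank, and for fixed $s,H,p$ one can be computed in polynomial time. Above it, their supports are unbounded and computing one is NP-hard. We also bound the best polynomial-time approximation factor from both sides, and treat positive semi-definite matrices.

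**Keywords** Linear complementarity problem · Sparse solution · Nonconvex optimization · Phase transition · Computational complexity

**Mathematics Subject Classification** 90C33 · 90C26 · 90C60

## 1 Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,M)$ [4] asks for a point of
$$\mathrm{SOL}(q,M)=\{x:\ x\ge0,\ Mx+q\ge0,\ x^T(Mx+q)=0\}.$$
Throughout, this set is nonempty and does not contain $0$. A *sparse solution* minimizes $\|x\|_0$, the number of nonzero entries, over SOL$(q,M)$. We write $s$ for the minimum. For $0<p<1$, a *least-$p$-norm solution* $\tilde x$ minimizes $\|x\|_p^p=\sum_i|x_i|^p$ over the same set.

The main theorem of Chen and Xiang [2, Theorem 2.1] has two parts. First,
$$\|\tilde x\|_0\le \mathrm{rank}(M)\quad\text{for all }p\in(0,1).\tag{1.1}$$
Second, $\|\tilde x\|_0=s$ for all $p$ below some unspecified $\bar p>0$.

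Results of the second kind are known for linear systems [5,11], phaseless equations [14], finite unions of polytopes [15] and $\ell_1$-norm constraints [13]. An analytic value of $\bar p$ for linear equations with a unique sparsest solution appears in [12]. Closest to our work are the explicit estimates in [13–15], which need no uniqueness. They are of the type $\log(1+1/s)/\log(r_+/r_-)$, where $r_+$ and $r_-$ bound the nonzero entries of extreme points from above and below. Such an estimate can tend to zero as the rank grows, even when $s$ and the size of the entries are fixed (Example 3.1). It also says nothing for larger $p$, where (1.1) may be far above $s$. On the computational side, Ge, Jiang and Ye [7] proved that $\ell_p$ minimization under linear constraints is strongly NP-hard when $s$ is unrestricted.

Our goal is to determine how $\|\tilde x\|_0$ passes from $s$ to rank$(M)$ as $p$ increases. For an integer $k>s$, or $k=\infty$, and for $t>0$, define
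$$\Phi_{s,k}(t)=\frac{s}{\sum_{j=1}^k e^{-(s+j)t}}=\frac{s\,e^{st}(e^t-1)}{1-e^{-kt}},\tag{1.2}$$
with $e^{-\infty}=0$. This function increases strictly from $s/k$ to $\infty$. Let $t_{s,k}$ be the root of $\Phi_{s,k}(t)=1$.

Let $\mathcal C(s,H)$ be the class of problems, of any dimension, whose data are integers of absolute value at most $H$ and whose sparse solutions have $s$ nonzero entries. Put $L=\log(H\sqrt s)$. For each $\varepsilon\in(0,1)$, we prove the following on $\mathcal C(s,H)$ once $sH$ is large enough in terms of $\varepsilon$ alone.

1. For every finite $k>s$, the bound $\|\tilde x\|_0<k$ always holds if $pL\le(1-\varepsilon)t_{s,k}$, and it can fail if $pL\ge(1+\varepsilon)t_{s,k}$.
2. If $pL\le(1-\varepsilon)t_{s,\infty}$, then rank$(M)$ in (1.1) can be replaced by $O_\varepsilon(s)$. If $pL\ge(1+\varepsilon)t_{s,\infty}$, there are problems of arbitrarily large rank with $\|\tilde x\|_0\ge\mathrm{rank}(M)-s$.
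3. For fixed $s,H,p$, finding $\tilde x$ takes polynomial time in the first of these two ranges and is NP-hard in the second. Unless P = NP, the best polynomial-time approximation factor for $\|\tilde x\|_p^p$ is $\max\{1,\Phi_{s,\infty}(pL)\}$, up to a factor $(1\pm\varepsilon)^{-1}$ in the argument.

These statements leave open what happens inside the windows $1\pm\varepsilon$.

Section 2 contains the basic inequality for real data. Section 3 proves statements 1 and 2. Section 4 shows that, for large $s$, positive semi-definiteness does not move the thresholds, whereas symmetry in addition replaces $L$ by $\log\sqrt H$ when $H$ is also large. Section 5 proves statement 3.

Logarithms are natural, and $\mathbf 1$ is the vector of ones. The *height* of an integer matrix or vector is the largest absolute value of its entries, and $H$ is a positive integer. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{I,J}$. We write $(x,z)$ for $(x^T,z^T)^T$.

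## 2 Arbitrary matrix $M$

Let $x$ be a solution with support $J$, and let $I=\{i:(Mx+q)_i=0\}\supseteq J$. We call $x$ *basic* if $M_{I,J}$ has linearly independent columns. A basic solution has at most rank$(M)$ nonzero entries. The first lemma is essentially contained in [2, Sect. 2].

**Lemma 2.1** *Every least-$p$-norm solution is basic, and some sparse solution is basic.*

*Proof* Suppose that $x$ has support $J$ and minimizes $\|\cdot\|_p^p$ among the solutions supported in $J$. If $h\ne0$ is supported in $J$ and $(Mh)_I=0$, then $x\pm\delta h$ are solutions for small $\delta>0$. By strict concavity one of them has a smaller objective value, which is impossible. So $x$ is basic. For the second claim, apply this to a minimizer over the closed set of solutions whose support lies in that of a given sparse solution. □

From now on $\bar x$ denotes a basic sparse solution. Let $\chi_k$ be the least $\chi\ge1$ such that, for every $j\le k$, the quotient of any two nonzero $j\times j$ minors of the matrix $(M\ \ q)$ has absolute value at most $\chi^j$.

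The entries of a basic solution are quotients of minors whose order may be as large as rank$(M)$. The next lemma shows that its $j$th tail is nevertheless controlled by minors of order $j$.

**Lemma 2.2** *Let $x$ be a basic solution whose nonzero entries, after renumbering, are $x_1\ge\dots\ge x_N$. Then*
$$x_1\le\chi_N^N\qquad\text{and}\qquad\sum_{i\ge j}x_i\ge\chi_j^{-j}\quad(1\le j\le N).$$

*Proof* Choose $N$ rows of $M_{I,J}$ that form a nonsingular matrix $B=(B_1,\dots,B_N)$. Then $\sum_ix_iB_i=b$, where $b$ consists of the corresponding entries of $-q$. Cramer's rule gives the first bound.

Since $x_j\neq0$, the vectors $B_1,\dots,B_{j-1},b$ are independent. Choose $j$ rows on which they remain independent, and denote restriction to these rows by a prime. Then
$$0\ne\det(B_1',\dots,B_{j-1}',b')=\sum_{i\ge j}x_i\det(B_1',\dots,B_{j-1}',B_i').$$
Up to sign, all these determinants are $j\times j$ minors of $(M\ \ q)$. Dividing by the left side gives $1\le\chi_j^j\sum_{i\ge j}x_i$. □

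We also need a standard fact on weak majorization [9].

**Lemma 2.3** *Let $x_1\ge\dots\ge x_N>0$ and $y\in R^N_+$. If $\sum_{i\ge j}x_i\ge\sum_{i\ge j}y_i$ for all $j$, then $\|x\|_p^p\ge\|y\|_p^p$.*

*Proof* Put $c_0=0$ and $c_i=px_i^{p-1}$. This sequence is nondecreasing. By concavity,
$$\sum_i(y_i^p-x_i^p)\le\sum_ic_i(y_i-x_i)=\sum_j(c_j-c_{j-1})\sum_{i\ge j}(y_i-x_i)\le0.\qquad\square$$

**Theorem 2.1** *Let $M$ and $q$ be real, and let $k>s$ be an integer. For all $p\in(0,1)$, every basic solution $x$ with $\|x\|_0\ge k$ satisfies*
$$\|\bar x\|_p^p<\Phi_{s,k}\big(p\log(1+\chi_k)\big)\,\|x\|_p^p.\tag{2.1}$$
*Hence, if $p\log(1+\chi_k)\le t_{s,k}$, every least-$p$-norm solution satisfies*
$$\|\tilde x\|_0\le\min\{k-1,\ \mathrm{rank}(M)\}.$$

*Proof* Put $\chi=\chi_k$ and $\rho=1+\chi$, and order $x$ as in Lemma 2.2. Let $y_j=\rho^{-j}$ for $j\le k$ and $y_j=0$ for $k<j\le N$. For $j\le k$,
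$$\sum_{i\ge j}y_i\le\frac{\rho^{1-j}}{\chi}\le\chi^{-j}\le\sum_{i\ge j}x_i.$$
Lemma 2.3 gives $\|x\|_p^p\ge\sum_{j\le k}\rho^{-jp}$. Lemma 2.2 applied to $\bar x$ gives $\|\bar x\|_p^p\le s\chi^{sp}<s\rho^{sp}$. Together these are (2.1). The last claim follows because $\tilde x$ is basic and $\|\tilde x\|_p^p\le\|\bar x\|_p^p$. □

The numbers $t_{s,k}$ increase with $k$. We record their other properties.

**Lemma 2.4**

(i) *For finite $k$, $t_{s,k}\ge 2\log(k/s)/(2s+k+1)$.*

(ii) *Let $R\ge2$ be an integer and $\theta_R=1-2^{-R/3}$. Then $\Phi_{s,Rs}(t)\le\Phi_{s,\infty}(t/\theta_R)$ for $t\ge t_{s,Rs}$. In particular, $t_{s,Rs}\ge\theta_R\,t_{s,\infty}$.*

(iii) *As $s\to\infty$, $t_{s,s+1}\sim2/(3s^2)$. If also $k/s\to c\in(1,\infty]$, then $s\,t_{s,k}$ tends to the positive root $\tau(c)$ of $\tau e^\tau=1-e^{-c\tau}$. This root increases strictly with $c$, and $\Omega:=\tau(\infty)=0.567\ldots$.*

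*Proof* (i) At $t=t_{s,k}$, the arithmetic-geometric mean inequality gives $s\ge ke^{-(s+(k+1)/2)t}$.

(ii) By (i), $t\ge t_{s,2s}\ge(\log2)/(3s)$, so $1-e^{-Rst}\ge\theta_R$. Since $\Phi_{s,\infty}(t)/t$ is increasing,
$$\Phi_{s,Rs}(t)\le\Phi_{s,\infty}(t)/\theta_R\le\Phi_{s,\infty}(t/\theta_R).$$

(iii) For $t=t_{s,s+1}$ we have $s\le(s+1)e^{-st}$, so $t\le s^{-2}$. Therefore
$$1=\sum_{j=1}^{s+1}\big(1-e^{-(s+j)t}\big)=(1+o(1))\,\tfrac32s^2t.$$
Now let $k/s\to c$. We have $s\,t_{s,k}\le1$ because $\Phi_{s,k}(t)\ge st$. By (i) and monotonicity in $k$, $s\,t_{s,k}$ stays away from $0$. By (1.2), each of its limit points is a zero of $(1-e^{-c\tau})/\tau-e^\tau$. This expression is strictly decreasing in $\tau$ and strictly increasing in $c$, which proves the claim. □

**Corollary 2.1** *On $\mathcal C(s,H)$ we have $\chi_k\le H\sqrt k$. Thus, for $k>s$, $\|\tilde x\|_0<k$ whenever*
$$p\le\frac{2\log(k/s)}{(2s+k+1)\log(1+H\sqrt k)}.$$

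*Proof* By integrality and Hadamard's inequality, a nonzero minor of order $j$ has absolute value between $1$ and $(H\sqrt j)^j$. Apply Theorem 2.1 and Lemma 2.4(i). □

## 3 Integer matrix $M$

To show that (2.1) is sharp, we let a sparse solution with uniformly large entries compete with a dense solution whose entries decay rapidly.

Let $k>s$ be finite and $\rho>1$. Positive vectors $u\in R^s$ and $v\in R^k$ form a *$\rho$-pair* if there are integer matrices $A,B$ and integer vectors $f,g$, all of height at most $H$, and an integer $1\le c\le H$, such that
$$\ker A=\mathrm{span}(u),\quad\ker B=\mathrm{span}(v),\quad f^Tu=c,\quad g^Tv=1,$$
and
$$v_j\le\rho^{-(s+j)}\min_iu_i\qquad(1\le j\le k).\tag{3.1}$$
Summing the $p$th powers in (3.1) gives
$$\|v\|_p^p\le\|u\|_p^p\,/\,\Phi_{s,k}(p\log\rho).\tag{3.2}$$

**Lemma 3.1** *A $\rho$-pair yields a problem in $\mathcal C(s,H)$ with $\mathrm{rank}(M)\le k+s$. Whenever $p\log\rho>t_{s,k}$, its least-$p$-norm solution is unique and has exactly $k$ nonzero entries.*

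*Proof* The variables are $(x,z,w)$, with $x\in R^s$ and $z\in R^k$. We describe $(M,q)$ by giving the affine function complementary to each variable. For $x_1$ it is $c-f^Tx$. For the other entries of $x$ and $z$ it is zero. Write the side conditions
$$Ax=0,\qquad Bz=0,\qquad f^Tx+g^Tz\ge1$$
as a list of inequalities, and make each of them complementary to its own entry of $w$. The columns of $M$ belonging to $w$ vanish, so rank$(M)\le k+s$.

In any solution, $x=\lambda u$ and $z=\mu v$ with $\lambda,\mu\ge0$ and $c\lambda+\mu\ge1$. Complementarity at $x_1$ forces $\lambda\in\{0,1\}$. Thus every solution is componentwise at least $(u,0,0)$ or at least $(0,v,0)$. Both of these points are solutions. The lemma now follows from $s<k$ and (3.2). □

The first construction is efficient when $H$ is large.

**Lemma 3.2** *For $H\ge2$ and all $k>s$ there is an $(H/\sqrt2)$-pair.*

*Proof* Use the invertible substitution $y_i=x_s-x_i$ for $i<s$ and $y_s=x_s$. Let $Ax=0$ consist of the equations $Hy_i-y_{i+1}=0$ for $i<s$. Their left sides are $(H-1)x_s-Hx_i+x_{i+1}$, with the last term absent when $i=s-1$. So $A$ has height at most $H$.

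The solution with $y_1=H$ is $u_s=H^s$ and $u_i=H^s-H^i\ge H^s/2$ for $i<s$. Take $f^Tx=y_1$ and $c=H$.

Let $Bz=0$ consist of $z_j=Hz_{j+1}$ for $j<k$. Take $v_j=H^{-j}$ and $g^Tz=Hz_1$. Then $\min_iu_i/v_j\ge H^{s+j}/2\ge(H/\sqrt2)^{s+j}$. □

To gain the factor $\sqrt s$ we need a block that nearly attains Hadamard's bound. The idea of producing such growth from parity functions, ordered by the size of their index sets, is due to Håstad [8]. Alon and Vũ [1] developed it for ill-conditioned sign matrices. We prove a version for arbitrary height.

**Lemma 3.3** *Let $d\ge5$, $m=2^d$ and $G=H^{m-d^2}(\sqrt m/4)^m>1$. There is an integer matrix $W$ of height at most $H$ whose kernel is spanned by a vector $a\in R^m$ with $\min_ia_i\ge G$. Moreover, $\phi^Ta=1$ for some $\phi\in\{0,\pm1\}^m$ with $\phi_1=0$.*

*Proof* Index the entries of $x\in R^m$ by the subsets $\gamma$ of $\{1,\dots,d\}$, with the empty set first. Put
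$$y_\alpha=\sum_{\gamma\supseteq\alpha}x_\gamma,\qquad \pi_\alpha=\sum_{|\gamma\cap\alpha|\text{ odd}}x_\gamma.$$
Möbius inversion and the binomial theorem give
$$x_\gamma=\sum_{\alpha\supseteq\gamma}(-1)^{|\alpha\setminus\gamma|}y_\alpha,\qquad\pi_\alpha=\sum_{\emptyset\ne\beta\subseteq\alpha}(-2)^{|\beta|-1}y_\beta.\tag{3.3}$$
Indeed, the coefficient of $x_\gamma$ in the last sum is $(1-(-1)^{|\alpha\cap\gamma|})/2$.

List the subsets with at least three elements as $\alpha_1,\dots,\alpha_N$, in order of nondecreasing size. Consider the system
$$y_\beta=0\quad(|\beta|\le2),\qquad H\pi_{\alpha_i}-y_{\alpha_{i+1}}=0\quad(1\le i<N).$$
In the variables $x$ its coefficients lie in $\{-1,0,1,H-1,H\}$. By (3.3), each value of $y_{\alpha_1}$ determines exactly one solution. Take $y_{\alpha_1}=1$ and put $\sigma_i=|y_{\alpha_i}|$.

We claim that $\sum_{l<i}\sigma_l\le\sigma_i/2$ for all $i$. This is clear for $i=1$. If it holds for some $i<N$, then (3.3) gives
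$$\sigma_{i+1}\ge H\Big(2^{|\alpha_i|-1}\sigma_i-2^{|\alpha_i|-2}\sum_{l<i}\sigma_l\Big)\ge\tfrac32H\,2^{|\alpha_i|-2}\sigma_i\ge3\sigma_i,\tag{3.4}$$
so it holds for $i+1$. Since $\alpha_N$ is the full set, (3.3) now shows that $|x_\gamma|\ge\sigma_N/2$ for every $\gamma$.

Counting subsets, we find
$$N-1=m-2-d-\tbinom d2\ge m-d^2,\qquad\sum_{i<N}(|\alpha_i|-2)=\tfrac{md}2-2m+4.$$
Thus (3.4) gives $\sigma_N/2\ge G$. Put $a_\gamma=|x_\gamma|$. Obtain $W$ from the system, and $\phi$ from the form $y_{\alpha_1}$, by negating the columns with $x_\gamma<0$. The form $y_{\alpha_1}$ does not contain $x_\emptyset$, so $\phi_1=0$. □

**Lemma 3.4** *For each $\eta\in(0,1)$ there is $s_0$ such that, for all $k>s\ge s_0$ and all $H\ge1$, there is a $\rho$-pair with $\rho=(H\sqrt s)^{1-\eta}$ and $c=1$.*

*Proof* Choose $m=2^d$ with $s/\log s\le m<2s/\log s$. For large $s$ we have $d\ge5$ and $\ell:=\lfloor s/m\rfloor\ge2$. Take $W,a,\phi,G$ from Lemma 3.3.

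Split $x\in R^s$ into blocks $x^1,\dots,x^\ell$ of length $m$ and a remainder. Put $\zeta^\ell=x^\ell$, and $\zeta^l=x^l-x^\ell$ for $l<\ell$. Let $Ax=0$ state that
$$W\zeta^l=0\quad(l\le\ell),\qquad\phi^T\zeta^{l+1}=\zeta^l_1\quad(l<\ell),$$
and that each remaining entry equals $x_1$. Because $\phi_1=0$, the second group of equations has coefficients in $\{0,\pm1\}$. So $A$ has height at most $H$. Its kernel is spanned by the vector $u$ given by $\zeta^l=a_1^{l-1}a$. Every block of $u$ is at least $\zeta^\ell$, and hence
$$\min_iu_i\ge G^\ell\ge G^{s/m-1}.$$
The form $f^Tx=\phi^T\zeta^1$ has height $1$, and $f^Tu=1$.

Split $z\in R^k$ into $\ell'=\lfloor k/m\rfloor$ blocks and a remainder. Let $a_\nu$ be a largest entry of $a$. Let $Bz=0$ state that
$$Wz^l=0\quad(l\le\ell'),\qquad z^{l+1}_\nu=\phi^Tz^l\quad(l<\ell'),$$
and that each remaining entry equals $\phi^Tz^{\ell'}$. The kernel is spanned by the vector $v$ with blocks $a_\nu^{-l}a$ and remaining entries $a_\nu^{-\ell'}$. The form $g^Tz=z^1_\nu$ satisfies $g^Tv=1$, and
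$$v_j\le G^{1-\lceil j/m\rceil}\le G^{1-j/m}.$$

Combining the two estimates,
$$\frac{\log(\min_iu_i/v_j)}{s+j}\ge\Big(1-\frac{2m}s\Big)\frac{\log G}m=\Big(1-\frac{2m}s\Big)\Big[\Big(1-\frac{d^2}m\Big)\log H+\Big(1-\frac4d\Big)\log\sqrt m\Big].$$
As $s\to\infty$, the three factors in round brackets and the ratio $\log m/\log s$ tend to $1$, independently of $H$ and $k$. This proves (3.1). □

**Theorem 3.1** *For every $\varepsilon\in(0,1)$ there are integers $R$ and $C$ such that the following hold whenever $sH\ge C$, with $L=\log(H\sqrt s)$.*

(i) *If $s<k\le\infty$ and $pL\le(1-\varepsilon)t_{s,k}$, then every least-$p$-norm solution of every problem in $\mathcal C(s,H)$ satisfies $\|\tilde x\|_0<\min\{k,Rs\}$.*

(ii) *For every finite $k>s$ there is a problem in $\mathcal C(s,H)$, with $\mathrm{rank}(M)\le k+s$, that has a unique least-$p$-norm solution with exactly $k$ nonzero entries for all $p\in(0,1)$ with $pL\ge(1+\varepsilon)t_{s,k}$.*

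*In particular, every support size $k>s$ occurs when $pL\ge(1+\varepsilon)t_{s,\infty}$.*

*Proof* (i) Choose $R\ge2$ with $\theta_R>1-\varepsilon$, and put $L'=\log(1+H\sqrt{Rs})$. We have $L'\le L+\log(2\sqrt R)$ and $L\ge\frac12\log C$. So for large $C$,
$$L'\le\theta_RL/(1-\varepsilon).\tag{3.5}$$
Let $k'=\min\{k,Rs\}$. By Corollary 2.1, (3.5) and Lemma 2.4(ii),
$$p\log(1+\chi_{k'})\le pL'\le\theta_R\,t_{s,k}\le t_{s,k'}.$$
Theorem 2.1 gives $\|\tilde x\|_0<k'$.

(ii) Choose $\eta$ with $(1-\eta)(1+\varepsilon)>1$, and take $s_0$ from Lemma 3.4. If $s<s_0$, then $H\ge C/s_0$. For large $C$ this implies $H/\sqrt2\ge(H\sqrt s)^{1-\eta}$. So for every $s$, Lemma 3.2 or Lemma 3.4 supplies $\rho$-pairs for all $k>s$, with $\rho$ independent of $k$ and
$$\log\rho>L/(1+\varepsilon).\tag{3.6}$$
Apply Lemma 3.1. □

**Corollary 3.1** *Let $K(s,H,p)$ be the supremum of $\|\tilde x\|_0$ over $\mathcal C(s,H)$. Fix $\tau>0$, put $p=\tau/(s\log(H\sqrt s))$, and let $s\to\infty$. Uniformly in $H\ge1$,*
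$$\frac{K(s,H,p)}s\longrightarrow\frac1\tau\log\frac1{1-\tau e^\tau}\qquad\text{if }\tau<\Omega,$$
*whereas $K(s,H,p)=\infty$ for all large $s$ if $\tau>\Omega$. Moreover, the largest $\bar p$ below which all least-$p$-norm solutions in $\mathcal C(s,H)$ are sparse is $(\frac23+o(1))/(s^2\log(H\sqrt s))$.*

*Proof* Let $\tau<\Omega$, and let $c>1$ be the claimed limit. In the notation of Lemma 2.4(iii), $\tau(c)=\tau$. Take $k=\lceil c's\rceil$, so that $s\,t_{s,k}\to\tau(c')$. For large $s$, Theorem 3.1 gives $K<k$ if $c'>c$, and $K\ge k$ if $1<c'<c$. The other two claims follow in the same way from $k=\infty$ and $k=s+1$. □

*Example 3.1* Let $s=1$ and $H\ge2$. The construction of Lemma 3.2 gives $u=H$ and $v=(H^{-1},\dots,H^{-k})$, which is even an $H$-pair. Here $e^{t_{1,\infty}}$ is the golden ratio $1.618\ldots$. Once $H^p$ exceeds it, the dense solution is optimal for every $k$. This happens for instance when $H=3$ and $p=1/2$.

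In these problems the smallest nonzero entry of an extreme point is at most $H^{-k}$. So estimates of $\bar p$ through $r_+/r_-$ are $O(1/(k\log H))$. Corollary 2.1 gives $\bar p\ge(2\log2)/(5\log(1+\sqrt2H))$ for all of them.

## 4 Positive semi-definite matrix $M$

A positive semi-definite matrix need not be symmetric. For symmetric matrices the tail estimate of Lemma 2.2 can be improved.

**Theorem 4.1** *For a problem in $\mathcal C(s,H)$ with $M$ symmetric positive semi-definite, Theorem 2.1 holds with $2\sqrt H$ in place of $1+\chi_k$.*

*Proof* Write $M=Q^TQ$. The columns $a_i$ of $Q$ satisfy $\|a_i\|_2^2\le H$. For two solutions $x$ and $x'$,
$$\|Q(x-x')\|_2^2=-x^T(Mx'+q)-x'^T(Mx+q)\le0.$$
So $b=Qx$ is the same for all solutions.

Let $J$ be a subset of the support of a basic solution. The vectors $a_i$, $i\in J$, are independent and satisfy $a_i^Tb=-q_i$. The number $\Delta_J=\det M_{J,J}$ is an integer in $[1,H^{|J|}]$, with $\Delta_\emptyset=1$. Let $b^J$ be the orthogonal projection of $b$ on the span of these vectors. Then
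$$\Delta_J\|b^J\|_2^2=q_J^T\,\mathrm{adj}(M_{J,J})\,q_J\ \text{ is an integer not exceeding }|J|^2H^{|J|+1},\tag{4.1}$$
since the adjugate is positive definite with diagonal entries at most $H^{|J|-1}$.

Let $S$ be the support of $\bar x$, so that $b^S=b$. Order the basic solution $x$ as in Lemma 2.2. For $j\le k$, put $J=\{1,\dots,j-1\}$ and $r=b-b^J$. Then $r\ne0$ and $\|r\|_2\le\sqrt H\sum_{i\ge j}x_i$.

By (4.1), $\Delta_S\Delta_J\|r\|_2^2=\Delta_S\Delta_J(\|b^S\|_2^2-\|b^J\|_2^2)$ is a positive integer. Hence
$$\|b\|_2^2\le\frac{(j-1)^2H^j}{\Delta_J}+\|r\|_2^2\le j^2H^j\Delta_S\|r\|_2^2.$$
For $l\in S$, the squared distance from $a_l$ to the span of the other $a_i$, $i\in S$, is $\Delta_S/\Delta_{S\setminus\{l\}}$. Therefore
$$\bar x_l^2\le\|b\|_2^2\,\frac{\Delta_{S\setminus\{l\}}}{\Delta_S}\le j^2H^{s+j}\Big(\sum_{i\ge j}x_i\Big)^2.$$

Put $\rho=2\sqrt H$. Let $y_j=2\|\bar x\|_\infty\rho^{-(s+j)}$ for $j\le k$, and $y_j=0$ otherwise. For $j\le k$, the inequality $2^{2-s-j}\le1/j$ gives
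$$\sum_{i\ge j}y_i\le2y_j\le\|\bar x\|_\infty H^{-(s+j)/2}/j\le\sum_{i\ge j}x_i.$$
Lemma 2.3 yields $\|x\|_p^p\ge\|y\|_p^p>\|\bar x\|_p^p/\Phi_{s,k}(p\log\rho)$. □

**Theorem 4.2** *Theorem 3.1, without the bound on rank$(M)$, holds within each of the following subclasses of $\mathcal C(s,H)$:*

(a) *$M$ positive semi-definite, with $L=\log(H\sqrt s)$ and the hypothesis $s\ge C$;*

(b) *$M$ symmetric positive semi-definite, with $L=\log\sqrt H$ and the hypothesis $\min\{s,H\}\ge C$.*

*Proof* Statement (i) is already proved in case (a). In case (b), repeat its proof with Theorem 4.1 and $L'=\log(2\sqrt H)$.

For (ii), take a $\rho$-pair with $c=1$ and write the equations
$$Ax=0,\qquad Bz=0,\qquad f^Tx+g^Tz=1\tag{4.2}$$
as $F(x,z)=b$. Their nonnegative solutions form the segment
$$P=\{(\lambda u,\mu v):\ \lambda,\mu\ge0,\ \lambda+\mu=1\}.$$
Its sparsest point is $(u,0)$. Since $\lambda^p+\mu^p\ge1$, (3.2) shows that $(0,v)$ is the unique minimizer of $\|\cdot\|_p^p$ on $P$ when $p\log\rho>t_{s,k}$. It remains to realize $P$ in each subclass with $\rho$ satisfying (3.6).

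(a) Take the pair from Lemma 3.4 and the skew-symmetric problem
$$M=\begin{pmatrix}0&-F^T&F^T\\F&0&0\\-F&0&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\-b\\b\end{pmatrix}.\tag{4.3}$$
Every solution $(x,z,w)$ has $(x,z)\in P$, and $(x,z,0)$ is a solution for every $(x,z)\in P$. So the sparse and least-$p$-norm solutions are those of $P$, extended by zeros.

(b) Let $H\ge36$ and $h=\lfloor\sqrt H/2\rfloor-1\ge2$. Put $y_i=x_i-x_{i+1}$, with $x_{s+1}=0$. Take (4.2) to be
$$y_{i+1}=hy_i\quad(i<s),\qquad z_j=hz_{j+1}\quad(j<k),\qquad y_1+hz_1=1.$$
Then $u_i=\sum_{l=i}^sh^{l-1}\ge h^{s-1}$ and $v_j=h^{-j}$. This is a $\rho$-pair with $\rho=h^{s/(s+1)}$, which satisfies (3.6) when $s$ and $H$ are large.

Every column of $F$ has $\ell_1$ norm at most $2h+2\le\sqrt H$, and $b$ is a unit coordinate vector. Hence
$$M=F^TF,\qquad q=-F^Tb\tag{4.4}$$
have height at most $H$. This LCP is the optimality system for minimizing $\|F(x,z)-b\|_2^2$ over the nonnegative orthant, so its solution set is $P$. □

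*Remark 4.1* Any integer system $Fx=b$, $x\ge0$ embeds in an LCP of the same height by (4.3), and the examples above are such systems. So case (a) also holds for $\ell_p$ minimization under linear constraints, the setting of [7].

## 5 Computation of least-$p$-norm solutions

In this section $s$, $H$ and $p$ are fixed, and the input is a problem promised to lie in $\mathcal C(s,H)$. A solution $x$ is *$\alpha$-approximate* if $\|x\|_p^p\le\alpha\|\tilde x\|_p^p$. We call a task NP-hard if a polynomial-time algorithm for it would imply P = NP.

We reduce from *exact cover by 3-sets*, which is NP-complete [6]. Its input is a matrix $E\in\{0,1\}^{3r\times N}$ with three ones in each column, and it asks whether $E\xi=\mathbf 1$ has a solution in $\{0,1\}^N$. The use of this problem for sparsity [10] is standard, as is the encoding of binary variables by complementarity [3] or by concavity [7]. The additional step here is to place the hard instance at the scale of the last entry of a $\rho$-pair.

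**Theorem 5.1** *Let $\varepsilon$, $C$ and $L$ be as in Theorem 3.1. Fix $s,H$ with $sH\ge C$, and fix $p\in(0,1)$. The following hold on $\mathcal C(s,H)$.*

(i) *For $\alpha=\max\{1,\Phi_{s,\infty}(pL/(1-\varepsilon))\}$, an $\alpha$-approximate solution can be found in polynomial time.*

(ii) *For $1\le\alpha\le\Phi_{s,\infty}(pL/(1+\varepsilon))$, finding an $\alpha$-approximate solution is NP-hard.*

*In particular, a least-$p$-norm solution can be found in polynomial time if $pL\le(1-\varepsilon)t_{s,\infty}$, and finding one is NP-hard if $pL\ge(1+\varepsilon)t_{s,\infty}$.*

*Proof* (i) Take $R$ and $L'$ as in (3.5). For every nonsingular $M_{I,J}$ with $|I|=|J|<Rs$, form the vector with $x_J=-M_{I,J}^{-1}q_I$ and zeros elsewhere. Among those that solve the LCP, return one with the least objective value.

There are $n^{O(Rs)}$ candidates. Their subvectors $x_J$ lie in a finite set that depends only on $Rs$ and $H$, so a fixed finite table suffices to compare objective values. The candidates include every basic solution with fewer than $Rs$ nonzero entries, and in particular $\bar x$.

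If $\|\tilde x\|_0<Rs$, the output is optimal. Otherwise (2.1) gives
$$1\le\|\bar x\|_p^p/\|\tilde x\|_p^p<\Phi_{s,Rs}(pL').$$
Then $pL'>t_{s,Rs}$. By Lemma 2.4(ii) and (3.5), the right side is at most $\Phi_{s,\infty}(pL/(1-\varepsilon))$.

(ii) Given $E$, put $k=s+N$ and take the $\rho$-pair used for (3.6). Its matrices can be written down in time polynomial in $k$. Extend the problem of Lemma 3.1 by variables $\xi\in R^N$. Make $\xi_i$ complementary to $z_k-\xi_i$, and add $E\xi=z_k\mathbf 1$ to the side conditions.

The new problem is still in $\mathcal C(s,H)$, with sparse solution $(u,0,0,0)$. Every solution has $x=u$ or $z_k>0$. If $z_k>0$, then $\xi/z_k$ is a 0–1 vector and gives an exact cover.

Suppose that an exact cover $\xi^*$ exists. Then $(0,v,v_k\xi^*,0)$ is a solution. By (3.1) and (3.2), its objective value is
$$V=\|v\|_p^p+r\,v_k^p\le\Big(\frac1{\Phi_{s,\infty}(p\log\rho)}+N\rho^{-Np}\Big)\|u\|_p^p.\tag{5.1}$$
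By (3.6), $\alpha<\Phi_{s,\infty}(p\log\rho)$. So $\alpha V<\|u\|_p^p$ once $N$ exceeds a constant. Every $\alpha$-approximate solution then has $x\ne u$, and hence exhibits an exact cover. Instances with smaller $N$ are decided by enumeration. □

The transition in complexity is not caused by nonconvexity of the solution set.

**Theorem 5.2** *Consider either subclass in Theorem 4.2, with its value of $L$ and its hypothesis on $s,H$. For fixed $s,H,p$, a least-$p$-norm solution can be found in polynomial time if $pL\le(1-\varepsilon)t_{s,\infty}$. Finding one is NP-hard if $pL\ge(1+\varepsilon)t_{s,\infty}$.*

*Proof* In the first range $\|\tilde x\|_0<Rs$ by Theorem 4.2, so the enumeration above is exact.

In the second range, take the system (4.2) from the proof of Theorem 4.2 with $k=s+N$. Append variables $\xi\ge0$ and the equations
$$(E\xi)_1=z_k,\qquad(E\xi)_{i+1}=(E\xi)_i\quad(i<3r).$$
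The new coefficients lie in $\{0,\pm1\}$, and the new columns have $\ell_1$ norm at most $6$. In case (b), the column of $z_k$ now has $\ell_1$ norm $h+1$. So (4.3) or (4.4) again has height at most $H$.

The nonnegative solutions of the extended system are the points $(\lambda u,\mu v,\xi)\ge0$ with $\lambda+\mu=1$ and $E\xi=\mu v_k\mathbf 1$. The sparsest is $(u,0,0)$, so the problem lies in the required subclass.

For each such point, $0\le\xi_i\le\mu v_k$ and $\sum_i\xi_i=r\mu v_k$. Hence $\|\xi\|_p^p\ge r(\mu v_k)^p$, with equality exactly when all $\xi_i\in\{0,\mu v_k\}$. The objective value is therefore at least $\lambda^p\|u\|_p^p+\mu^pV$, with $V$ as in (5.1).

Suppose that an exact cover exists and that $N$ is large. Then $V<\|u\|_p^p$ by (5.1) and (3.6). So the minimum equals $V$, and it is attained only when $\mu=1$ and $\xi/v_k$ is an exact cover. Thus a least-$p$-norm solution decides the instance. □

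## References

1. Alon, N., Vũ, V.H.: Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A **79**, 133–160 (1997)
2. Chen, X., Xiang, S.: Sparse solutions of linear complementarity problems. Math. Program. **159**, 539–556 (2016)
3. Chung, S.J.: NP-completeness of the linear complementarity problem. J. Optim. Theory Appl. **60**, 393–399 (1989)
4. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
5. Fung, G.M., Mangasarian, O.L.: Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. J. Optim. Theory Appl. **151**, 1–10 (2011)
6. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
7. Ge, D., Jiang, X., Ye, Y.: A note on the complexity of $L_p$ minimization. Math. Program. **129**, 285–299 (2011)
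8. Håstad, J.: On the size of weights for threshold gates. SIAM J. Discrete Math. **7**, 484–492 (1994)
9. Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer, New York (2011)
10. Natarajan, B.K.: Sparse approximate solutions to linear systems. SIAM J. Comput. **24**, 227–234 (1995)
11. Peng, J., Yue, S., Li, H.: NP/CMP equivalence: a phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing. IEEE Trans. Inform. Theory **61**, 4028–4033 (2015)
12. Wang, C., Yue, S., Peng, J.: When is P such that $l_0$-minimization equals to $l_p$-minimization. arXiv:1511.07628 (2015)
13. Yang, L., Chen, X., Xiang, S.: Sparse solutions of a class of constrained optimization problems. arXiv:1907.00880 (2019)
14. You, G., Huang, Z.-H., Wang, Y.: A theoretical perspective of solving phaseless compressed sensing via its nonconvex relaxation. arXiv:1702.00110 (2017)
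15. You, G., Huang, Z.-H., Wang, Y.: The sparsest solution of the union of finite polytopes via its nonconvex relaxation. Math. Methods Oper. Res. **89**, 485–507 (2019)
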